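\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\newcommand{\I}{{\mathbb I}}
\newcommand{\e}{{\mathrm e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp information bound for the trend of vector Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimally spaced observations of a complex Ornstein-Uhlenbeck (OU) process carry more information on a constant trend than independent observations do. The gain is caused by rotation, and it depends only on the ratio $\kappa$ of frequency to damping. For a general vector OU process the role of this ratio is played by the sector constant of the drift.

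This paper determines the largest gain that a given sector constant permits. Consider a stationary OU process of any dimension with a constant trend, nondegenerate noise and sector constant at most $\kappa>0$. We show that in any fixed design each observation after the first adds less than
\[
G(\kappa)=\frac{2\sinh^2\tau}{\sinh 2\tau-2\tau},\qquad\text{where}\qquad \frac{\tau}{\sinh\tau}=\frac{\kappa}{\sqrt{1+\kappa^2}},
\]
times the information of a single observation. The constant is best possible already in the plane, and it gives the exact supremum of the D-criterion whenever the dimension is at least twice the number of trend parameters. It is strictly larger than the optimum of the complex OU process, and it is approached by processes which do not oscillate. The same constant is sharp for the effective sample size of stationary Markov processes with sector constant at most $\kappa$.

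\smallskip\noindent
{\em Key words:} D-optimality, effective sample size, Ornstein-Uhlenbeck process, Riccati equation, sector condition.
\end{abstract}

\section{Introduction}\label{sec1}

When a random process is observed at finitely many time points, correlation between the observations is usually a cost. For the real OU process the Fisher information on a constant trend increases with the distances between the design points, and it never reaches the information of an independent sample \citep{ks,zba}. \citet{bss} found that the complex OU process, which appears e.g.\ in Kolmogorov's model of the Chandler wobble \citep[see][]{arato}, behaves differently. With damping $\lambda$ and frequency $\omega\neq0$ there is a D-optimal design for the trend, it is equidistant, and its $n$ points are worth $1+(n-1)g^*(\kappa)$ independent observations. Here $\kappa=|\omega|/\lambda$ and $g^*(\kappa)>1$. Designs for predicting the same process were later studied by \citet{sb}.

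The complex process is the most symmetric vector OU process that rotates. It is natural to ask whether other processes can get more out of the same amount of rotation, and if so, how much more. Some restriction on the rotation is needed, since $g^*(\kappa)\to\infty$ as $\kappa\to\infty$. We use the sector constant, a standard measure of the non-reversibility of a Markov process \citep{klo}. It does not depend on the coordinates or on the unit of time, and for the complex process it equals $|\omega|/\lambda$.

In the present paper we answer this question for constant trends, nondegenerate noise and designs chosen in advance. If the sector constant is at most $\kappa>0$, then $n\geq2$ observations are worth less than $1+(n-1)G(\kappa)$ independent ones, in every dimension (Theorem \ref{thm:design}). No smaller constant will do (Theorem \ref{thm:sharp}). We always have $g^*(\kappa)<G(\kappa)$. For fast rotation the ratio $G/g^*$ tends to about $1.195$. For slow rotation the excess $g^*-1$ is exponentially small, whereas $G-1\sim\kappa^2/\ln(1/\kappa)$ (Theorem \ref{thm:comp}). Section \ref{sec4} extends the bound to holomorphic contraction semigroups and to Markov processes.

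We remark that variance reduction by non-reversible dynamics has been studied extensively for continuously observed trajectories, see e.g.\ \citet{dlp}. Limits on this reduction were given by \citet{dgs}. Those results measure the gain per unit time, while the design problem asks for the gain per observation at arbitrary times.

Our bound rests on a sharp inequality for the hyperbolic cotangent of a matrix whose numerical range lies in a sector (Theorem \ref{thm:coth}). The closest work that we know is that of \citet{az}. If the numerical range of $A$ lies in the sector $|\arg z|\leq\phi$, their Theorem 2.7 gives $\|\e^{-tA}\sin\phi\pm i\cos\phi\,\I\|\leq1$, and their Theorem 3.4 locates the numerical range of $\e^{-tA}$. The design problem needs a different estimate, namely $\|\e^{-tA}-c\,\I\|\leq1-c$ with a real $c>0$. Spectral set inequalities (\citealp{cp}; for recent developments see \citealp{cg}) do not give it directly. They lose a constant factor, and no loss can be afforded, as $|\e^{-z}-c|=1-c$ at $z=0$. We find the best value of $c$, which to our knowledge has not been determined before.

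\section{Vector Ornstein-Uhlenbeck process with a trend}\label{sec2}

Consider the $p$-dimensional real process
\begin{equation}\label{model}
Z(t)=F\theta+Y(t),\qquad t\geq0,
\end{equation}
where $\theta\in{\mathbb R}^k$ is unknown, $F$ is a known $p\times k$ matrix of rank $k$, and $Y(t)$ is the stationary solution of
\[
{\mathrm d}Y(t)=-AY(t)\,{\mathrm d}t+S\,{\mathrm d}{\mathcal W}(t).
\]
Here ${\mathcal W}(t)$ is a standard $p$-dimensional Brownian motion, the eigenvalues of $A$ have positive real parts, and $S$ is nonsingular. We treat $A$ and $S$ as known. This does not affect the information on $\theta$, because the Fisher information matrix (FIM) of a Gaussian model is block diagonal between mean and covariance parameters.

Let $\Gamma$ be the covariance matrix of $Y(t)$. Multiplying \eqref{model} by $\Gamma^{-1/2}$, we may and will assume that $\Gamma=\I_p$, the unit matrix. Then
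\[
A=\Lambda+\Omega,\qquad\text{where}\qquad \Lambda=SS^{\top}/2\succ0,\qquad\Omega^{\top}=-\Omega .
\]
The symbols $\succ$ and $\succeq$ refer to the Loewner order, and $\re M:=(M+M^*)/2$ for a square matrix $M$. The matrix $\Lambda$ describes the damping and $\Omega$ the rotation. The {\em sector constant} of the process is the spectral norm $\|\Lambda^{-1/2}\Omega\Lambda^{-1/2}\|$. Equivalently, it is the smallest $\kappa$ for which
\begin{equation}\label{sector}
\big|\im\ip{Av}{v}\big|\leq\kappa\re\ip{Av}{v}\qquad\text{for all } v\in{\mathbb C}^p .
\end{equation}
It is zero exactly for reversible processes.

The complex OU process with a constant trend is the case
\begin{equation}\label{complex}
p=k=2,\qquad F=\I_2,\qquad A=\begin{bmatrix}\lambda&\omega\\-\omega&\lambda\end{bmatrix},
\end{equation}
and its sector constant is $|\omega|/\lambda$.

\section{Bounds on D-optimal designs}\label{sec3}

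Let $Z(t)$ be observed at fixed points $0\leq t_1<t_2<\ldots<t_n$, $n\geq2$, with lags $d_j:=t_{j+1}-t_j$. Denote by ${\mathcal I}_\theta(n)$ the FIM on $\theta$. The FIM of one observation is ${\mathcal I}_\theta(1)=F^{\top}F$.

\subsection{Estimation of the trend parameter}

\begin{lem}\label{lem:fim}
In the model \eqref{model} with $\Gamma=\I_p$ we have
\[
{\mathcal I}_\theta(n)=F^{\top}\bigg(\I_p+\sum_{j=1}^{n-1}Q(d_j)\bigg)F,\qquad\text{where}\qquad Q(d):=\big(\re\coth(dA/2)\big)^{-1}.
\]
\end{lem}

For the process \eqref{complex} the lemma gives $Q(d)=\frac{\cosh\lambda d-\cos\omega d}{\sinh\lambda d}\,\I_2$. This recovers the result of \citet[Theorem 3.2]{bss}, according to which the D-optimal design has
\begin{equation}\label{gstar}
{\mathcal I}_\theta(n)=\big(1+(n-1)g^*(\kappa)\big)\I_2,\qquad g^*(\kappa):=\max_{x>0}\frac{\cosh x-\cos\kappa x}{\sinh x},
\end{equation}
where $\kappa=|\omega|/\lambda>0$.

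For $\kappa>0$ let $\tau=\tau(\kappa)$ be the unique positive solution of $\tau/\sinh\tau=\kappa/\sqrt{1+\kappa^2}$, and define $G(\kappa)$ by
\begin{equation}\label{G}
\frac1{G(\kappa)}:=\coth\tau-\frac{\tau}{\sinh^2\tau}=\min_{x>0}\bigg(\coth x-\frac{\kappa^2}{(1+\kappa^2)\,x}\bigg).
\end{equation}
The second equality follows by differentiation, since $x/\sinh x$ is decreasing.

\begin{thm}\label{thm:design}
Consider the model \eqref{model} with sector constant at most $\kappa$, where $\kappa>0$. For all $p$ and $k$, and for every design with $n\geq2$ points,
\begin{equation}\label{bound}
{\mathcal I}_\theta(n)\prec\big(1+(n-1)G(\kappa)\big)\,{\mathcal I}_\theta(1).
\end{equation}
In particular, the covariance matrix of any unbiased estimator of $\theta$ is bounded from below by ${\mathcal I}_\theta(1)^{-1}/\big(1+(n-1)G(\kappa)\big)$.
\end{thm}

As \eqref{sector} is unchanged when $A$ is multiplied by $d/2$, Theorem \ref{thm:design} follows from Lemma \ref{lem:fim}, the Cram\'er-Rao inequality and the next result.

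\begin{thm}\label{thm:coth}
Let $\kappa>0$, and let $A$ be a complex $p\times p$ matrix satisfying $\re A\succ0$ and \eqref{sector}. Then
\[
\re\coth A\succ\frac1{G(\kappa)}\,\I_p .
\]
\end{thm}

Observe that for a normal matrix this would be a question about eigenvalues. By the minimum principle for harmonic functions, the minimum of $\re\coth z$ over the sector $|\im z|\leq\kappa\re z$ is taken on its boundary, and it equals $1/g^*(\kappa)$. Hence the value \eqref{gstar} cannot be improved by any process in which $\Lambda$ and $\Omega$ commute. The difficulty of Theorem \ref{thm:coth} lies in the non-normal case.

\subsection{Extremal processes}

For $\varepsilon>0$ consider the planar OU process with $\Gamma=\I_2$ and drift matrix
\begin{equation}\label{Aeps}
A_\varepsilon:=\begin{bmatrix}\varepsilon^2&\kappa\varepsilon\\-\kappa\varepsilon&1\end{bmatrix}.
\end{equation}
Its sector constant is exactly $\kappa$ for every $\varepsilon$.

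\begin{thm}\label{thm:sharp}
Let $\kappa>0$ and $n\geq2$.
\begin{itemize}
\item[a)] For small $\varepsilon$ the eigenvalues of $A_\varepsilon$ are real. For the equidistant design with lag $2\tau(\kappa)$ the matrix $Q(2\tau)$ is diagonal, and its second diagonal entry tends to $G(\kappa)$ as $\varepsilon\to0$. Thus $G(\kappa)$ cannot be replaced by a smaller number in Theorems \ref{thm:design} and \ref{thm:coth}, even for $p=2$.
\item[b)] Fix $k\geq1$ and $p\geq2k$. Over all models \eqref{model} with sector constant at most $\kappa$ and all $n$-point designs,
\[
\sup\frac{\det{\mathcal I}_\theta(n)}{\det{\mathcal I}_\theta(1)}=\big(1+(n-1)G(\kappa)\big)^k .
\]
The supremum is approached by equidistant designs, but it is not attained.
\end{itemize}
\end{thm}

The mechanism is different from that of the complex process, where the optimal lag makes consecutive observations negatively correlated. For small $\varepsilon$ the autocorrelation function of the second coordinate is approximately
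\[
\e^{-t}-\kappa^2\varepsilon^2\,\e^{-(1+\kappa^2)\varepsilon^2t}.
\]
It has a long and shallow negative tail of area $\kappa^2/(1+\kappa^2)$. Summing over a grid with lag $2x$ gives the expression minimized in \eqref{G}.

Since these processes have real eigenvalues and $\kappa$ is arbitrary, no bound of the form \eqref{bound} can be given in terms of the arguments of the eigenvalues.

We note one restriction. If $p<2k$, then \eqref{bound} still holds, but we do not claim that the resulting bound on the determinant is sharp. For $p=k=2$ we only know that the supremum in part b) lies between $(1+(n-1)g^*)^2$ and $(1+(n-1)G)^2$.

\subsection{Comparison with the complex process}

\begin{thm}\label{thm:comp}
Let $g^*$ and $G$ be defined by \eqref{gstar} and \eqref{G}.
\begin{itemize}
\item[a)] For every $\kappa>0$,
\[
\frac2\pi\sqrt{1+\kappa^2}\leq g^*(\kappa)<G(\kappa)\leq\sqrt{1+\kappa^2}.
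\]
\item[b)] As $\kappa\to\infty$,
\[
\frac{G(\kappa)}\kappa\to\frac{\sqrt3}2\qquad\text{and}\qquad\frac{g^*(\kappa)}\kappa\to c_0:=\max_{y>0}\frac{1-\cos y}y\approx0.7246 .
\]
\item[c)] As $\kappa\to0$ we have $G(\kappa)-1\sim\kappa^2/\ln(1/\kappa)$, whereas $g^*(\kappa)-1\leq2/(\e^{1/\kappa}-1)$ for $\kappa\leq1$.
\end{itemize}
\end{thm}

\begin{ex}
The following rounded values illustrate the gap. They are not used in the proofs.
\[
\begin{array}{c|ccccc}
\kappa&0.5&1&2&4&10\\\hline
g^*(\kappa)&1.016&1.157&1.692&3.024&7.297\\
G(\kappa)&1.072&1.296&1.977&3.592&8.712
\end{array}
\]
The parameter $\varepsilon$ need not be very small. For $\kappa=1$, $\varepsilon=0.1$ and lag $d=3$, the second diagonal entry of $Q(d)$ is already about $1.29$.
\end{ex}

\section{Application}\label{sec4}

As Theorem \ref{thm:coth} does not depend on the dimension, it carries over to operators on Hilbert spaces.

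\begin{thm}\label{thm:semi}
Let $\kappa>0$ and $G=G(\kappa)$. Assume that $-A$ generates a strongly continuous contraction semigroup on a complex Hilbert space, and that \eqref{sector} holds for all $v$ in the domain of $A$. Then for every $t\geq0$ and every $v$,
\begin{equation}\label{semi}
\|v-\e^{-tA}v\|^2\leq G\,\big(\|v\|^2-\|\e^{-tA}v\|^2\big).
\end{equation}
Equivalently,
\[
\Big\|\e^{-tA}-\frac1{1+G}\,\I\Big\|\leq\frac G{1+G}.
\]
No smaller constant $G$ works for all such $A$, even among real $2\times2$ matrices.
\end{thm}

This allows us to drop linearity and normality of the process. Let $X(t)$ be a stationary Markov process with marginal law $\pi$, whose transition semigroup $\e^{-tA}$ is strongly continuous on the complex space $L^2(\pi)$. We say that its sector constant is at most $\kappa$ if \eqref{sector} holds on the domain of $A$. Every irreducible chain on a finite set satisfies this for some $\kappa$.

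Suppose that $\int f\,{\mathrm d}\pi$ is to be estimated from $n$ observations by a sum $\sum_jf_j(X(t_j))$, where $f_1+\ldots+f_n=f$. This form covers the sample mean and all weighted means with weights summing to one.

\begin{thm}\label{thm:markov}
Let $X(t)$ be as above, with sector constant at most $\kappa$, where $\kappa>0$. For all fixed $t_1<\ldots<t_n$ and all real $f_1,\ldots,f_n\in L^2(\pi)$ with sum $f$,
\begin{equation}\label{ess}
\Var\bigg(\sum_{j=1}^nf_j\big(X(t_j)\big)\bigg)\geq\frac{\Var_\pi(f)}{1+(n-1)G(\kappa)}.
\end{equation}
The constant $G(\kappa)$ is best possible for every $n\geq2$. It also cannot be reduced if only sample means are allowed and $n$ is arbitrary.
\end{thm}

Hence a non-reversible Monte Carlo sampler with sector constant at most $\kappa$ has an effective sample size of at most $1+(n-1)G(\kappa)$, however the $n$ sampling times are placed in advance.

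\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:fim}}

Put $T_j:=\e^{-d_jA}$. Since $\Lambda\succ0$, we have $\|T_j\|<1$. The observations are in one-to-one linear correspondence with the independent vectors
\[
Z(t_1)\sim{\mathcal N}(F\theta,\I_p),\qquad Z(t_{j+1})-T_jZ(t_j)\sim{\mathcal N}\big((\I_p-T_j)F\theta,\ \I_p-T_jT_j^{\top}\big).
\]
Adding their information matrices gives the statement with
\[
Q(d_j)=(\I_p-T_j)^{\top}(\I_p-T_jT_j^{\top})^{-1}(\I_p-T_j).
\]
The inverse of this matrix is
\[
(\I_p-T_j)^{-1}(\I_p-T_jT_j^{\top})(\I_p-T_j^{\top})^{-1}=\re\big[(\I_p-T_j)^{-1}(\I_p+T_j)\big]=\re\coth(d_jA/2).
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:coth}}

The proof first removes from the hyperbolic cotangent the contact point that belongs to the processes \eqref{Aeps}, in the spirit of a step of the Schur-Nevanlinna algorithm. The function that remains satisfies a Riccati equation. Its real part is then shown to stay positive by the usual first contact argument for matrix Riccati equations.

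Write $\I=\I_p$ and $B:=A/\tau$, where $\tau=\tau(\kappa)$. Then $B$ satisfies \eqref{sector}, and its eigenvalues have positive real parts. Let $H:=\re B$ and $|v|_B^2:=\ip{Hv}{v}$. We have $B=H^{1/2}(\I+K)H^{1/2}$ with $K$ skew-Hermitian and $\|K\|\leq\kappa$. Hence, for all $v,w\in{\mathbb C}^p$,
\begin{align}
\big|\re\ip{Bw}{v}-\re\ip{Bv}{w}\big|&\leq2\kappa\,|v|_B|w|_B,\label{skew}\\
\big|\ip{Bv}{w}\big|&\leq\sqrt{1+\kappa^2}\,|v|_B|w|_B.\label{full}
\end{align}

We use the following functions of $t>0$:
\begin{gather*}
\sigma:=\frac{t^2}{\sinh^2t},\qquad s:=\frac\sigma t,\qquad\ell:=\coth t-\frac1t,\qquad\beta:=t\ell'=\frac{1-\sigma}t,\\
\mu:=\ell+\beta=\coth t-s,\qquad r:=1-\mu^2 .
\end{gather*}
Thus $\sigma(\tau)=\kappa^2/(1+\kappa^2)$ and $\mu(\tau)=1/G(\kappa)$. Each term of the expansion $\ell=\sum_{j\geq1}2t/(t^2+j^2\pi^2)$ satisfies $t\,h'(t)\leq h(t)\leq 2t/(j^2\pi^2)$. Together with $\sigma<1$ this gives
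\begin{equation}\label{lb}
0<\beta\leq\ell\leq t/3 .
\end{equation}

\medskip\noindent
{\em Step 1: a Riccati equation.} The tangent of $z\mapsto z\coth(tz)$ at $z=1$ is $s+\mu z$. Therefore
\begin{equation}\label{rho}
z\coth(tz)=s+\mu z+(z-1)^2\rho(t,z),
\end{equation}
where $\rho$ is analytic for $\re z>0$ and near $z=0$, and $\rho(t,0)=1/t-s=\beta$.

The left-hand side $c(t,z)$ of \eqref{rho} satisfies $\partial_tc=z^2-c^2$. Substituting \eqref{rho}, we see that the quadratic polynomial $z^2-(s+\mu z)^2-(s'+\mu'z)$ vanishes to second order at $z=1$. Its leading coefficient is $r$, so it equals $r(z-1)^2$. It follows that
\begin{equation}\label{rhoeq}
\partial_t\rho=r-2(s+\mu z)\rho-(z-1)^2\rho^2 .
\end{equation}
Comparing the coefficients of $z$ in the same polynomial gives $\mu'=2r-2s\mu$, while direct differentiation gives $\mu'=2s\ell$. Hence
\begin{equation}\label{r}
r=s(\mu+\ell)>0 .
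\end{equation}

Wherever $\rho\neq0$, put
\[
\chi(t,z):=\frac1z\bigg(\frac1{\rho(t,z)}-\frac1{\beta(t)}\bigg).
\]
By \eqref{rhoeq} we have $\partial_t(1/\rho)=(z-1)^2+2(s+\mu z)/\rho-r/\rho^2$. Insert $1/\rho=1/\beta+z\chi$, subtract the same equation taken at $z=0$, and divide by $z$. This yields
\[
\partial_t\chi=z(1+2\mu\chi-r\chi^2)+2\Big(\frac\mu\beta-1\Big)+2\Big(s-\frac r\beta\Big)\chi .
\]
Using $\mu=\ell+\beta$ and \eqref{r}, we arrive at
\begin{equation}\label{chieq}
\partial_t\chi=z(1+2\mu\chi-r\chi^2)+\frac{2\ell}\beta\,(1-2s\chi).
\end{equation}

Now let $R(t):=\rho(t,B)$. Whenever $R(t)$ is invertible, put
\[
\Xi(t):=B^{-1}\big(R(t)^{-1}-\beta^{-1}\I\big),\qquad X(t):=\Xi(t)-\frac t3\,\I .
\]
All these matrices are functions of $B$. So they commute, and $\Xi$ satisfies \eqref{chieq} with $B$ in place of $z$. In terms of $X$ the equation reads
\begin{equation}\label{Xeq}
X'=B\big(\alpha\I+2\eta X-rX^2\big)+\gamma\I-\frac{4s\ell}\beta X,
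\end{equation}
where
\[
\alpha:=1+\frac{2\mu t}3-\frac{rt^2}9,\qquad\eta:=\mu-\frac{rt}3,\qquad\gamma:=\frac{2\ell}\beta\Big(1-\frac{2\sigma}3\Big)-\frac13 .
\]
Expanding the products and using $\mu^2+r=1$ shows that $\eta^2+\alpha r=1$.

\medskip\noindent
{\em Step 2: the coefficients.} We claim that
\begin{equation}\label{coef}
\gamma\geq\frac13,\qquad\eta>0,\qquad\alpha>0,\qquad\kappa^2\eta^2\leq\alpha r\qquad\text{for }0<t\leq\tau .
\end{equation}
The first inequality follows from $\ell\geq\beta$ and $\sigma<1$.

By \eqref{r} we have $\eta=\mu-\sigma(\mu+\ell)/3$, and \eqref{lb} gives $\mu/2\leq\ell<\mu$. Hence
\[
0<\eta\leq\mu(1-\sigma/2).
\]
Next, $1/\sigma\geq1+t^2/3$, that is $3(1-\sigma)/t^2\geq\sigma$. Since $\mu+\ell\geq3\beta$, this implies
\[
1-\mu^2=r\geq3s\beta=\frac{3\sigma(1-\sigma)}{t^2}\geq\sigma^2 .
\]
Consequently,
\[
\eta^2\leq(1-\sigma^2)\Big(1-\frac\sigma2\Big)^2=(1-\sigma)\Big(1-\frac{3\sigma^2}4+\frac{\sigma^3}4\Big)\leq1-\sigma .
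\]
As $\sigma$ is decreasing, for $t\leq\tau$ we obtain $\eta^2\leq1/(1+\kappa^2)$. This is the same as $\kappa^2\eta^2\leq1-\eta^2=\alpha r$. In particular $\alpha>0$, and \eqref{coef} is proved.

\medskip\noindent
{\em Step 3: positivity is preserved.} We show that for all $0<t\leq\tau$
\begin{equation}\label{claim}
R(t)\ \text{ is invertible and }\ \re X(t)\succ0 .
\end{equation}
From $z\coth(tz)=1/t+tz^2/3-t^3z^4/45+O(t^5)$ we get, as $t\to0$ and locally uniformly in $z$,
\[
\rho(t,z)=\frac t3-\frac{t^3}{45}(z^2+2z+3)+O(t^5).
\]
So for small $t$ the matrix $R(t)$ is invertible and
\[
\Xi(t)=\frac t5(B+2\I)+O(t^3),\qquad\re X(t)=\frac t5H+\frac t{15}\I+O(t^3)\succ0 .
\]
Property \eqref{claim} is open in $t$. If it fails somewhere in $(0,\tau]$, then it fails at a first point $t_0>0$.

Suppose that $R(t_0)$ is singular. Then $\rho(t_0,z)=0$ for some eigenvalue $z$ of $B$, and \eqref{rhoeq} gives $\partial_t\rho(t_0,z)=r(t_0)>0$. Thus
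\[
(t-t_0)\chi(t,z)\to\frac1{z\,r(t_0)}\qquad\text{as }t\uparrow t_0 .
\]
As $\re(1/z)>0$, it follows that $\re\chi(t,z)\to-\infty$. But for $t<t_0$ the number $\chi(t,z)-t/3$ is an eigenvalue of $X(t)$, so its real part is positive. This is a contradiction.

Hence $R(t_0)$ is invertible, $X$ is differentiable at $t_0$, and $\re X(t_0)$ is positive semidefinite and singular. Let $v$ be a unit vector in its kernel. The function $h(t):=\re\ip{X(t)v}{v}$ is positive for $t<t_0$ and vanishes at $t_0$, so $h'(t_0)\leq0$.

Write $X=X(t_0)$ and $w:=Xv$, so that $X^*v=-w$. Since $X$ commutes with $B$,
\[
\ip{BXv}{v}=\ip{Bw}{v}=-\ip{Bv}{w}\qquad\text{and}\qquad\ip{BX^2v}{v}=-\ip{Bw}{w}.
\]
Now \eqref{Xeq}, \eqref{skew} and \eqref{coef} give
\begin{align*}
h'(t_0)&=\alpha|v|_B^2+\eta\big(\re\ip{Bw}{v}-\re\ip{Bv}{w}\big)+r|w|_B^2+\gamma\\
&\geq\alpha|v|_B^2-2\kappa\eta\,|v|_B|w|_B+r|w|_B^2+\gamma\ \geq\ \frac13 .
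\end{align*}
This contradiction proves \eqref{claim}. In particular, $\re\Xi(\tau)\succ0$.

\medskip\noindent
{\em Step 4: return to the hyperbolic cotangent.} From now on all functions are evaluated at $t=\tau$. We have $s=1/\tau-\beta$ and $1/\tau=(1+\kappa^2)\beta$. So \eqref{rho} gives
\begin{equation}\label{split}
\coth A-\mu\I=(1+\kappa^2)\beta B^{-1}+B^{-1}\big[(B-\I)^2R-\beta\I\big].
\end{equation}
Fix $v\neq0$ and put
\[
u:=\beta^{-1}Rv,\qquad w:=\beta\,\Xi u,\qquad x:=B^{-1}v,\qquad y:=u+w .
\]
By the definition of $\Xi$ we have $v=\beta R^{-1}u=u+Bw$. The second term of \eqref{split} therefore maps $v$ to
\[
\beta B^{-1}\big[(B-\I)^2u-u-Bw\big]=\beta\,(Bu-2u-w).
\]
For the first term we use \eqref{full} and $Bx=v$:
\[
(1+\kappa^2)\re\ip{B^{-1}v}{v}=(1+\kappa^2)|x|_B^2\geq2\re\ip{y}{v}-|y|_B^2 .
\]
This is a form of the known inequality $\re B^{-1}\succeq(\re B)^{-1}/(1+\kappa^2)$, see e.g.\ \citet{lin}. Adding the two contributions,
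\begin{align*}
\frac1\beta\re\ip{(\coth A-\mu\I)v}{v}&\geq\re\ip{Bu+w}{u+Bw}-\re\ip{B(u+w)}{u+w}\\
&=\re\big[\ip{Bu}{Bw}-\ip{Bu}{w}-\ip{u}{Bw}+\ip{u}{w}\big]\\
&=\re\ip{(B-\I)u}{(B-\I)w}\\
&=\beta\re\ip{\Xi(B-\I)u}{(B-\I)u}.
\end{align*}
By Step 3 the last expression is positive unless $Bu=u$. In that case also $Bv=v$, and then $\ip{(\coth A)v}{v}=\coth\tau\,\|v\|^2>\mu\|v\|^2$. Hence $\re\coth A\succ\mu\I=\I/G(\kappa)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}

The eigenvalues of $A_\varepsilon$ satisfy $z_1+z_2=1+\varepsilon^2$ and $z_1z_2=(1+\kappa^2)\varepsilon^2$. For small $\varepsilon$ they are real and distinct, and as $\varepsilon\to0$ we have
\[
z_1\sim(1+\kappa^2)\varepsilon^2,\qquad z_2\to1,\qquad1-z_2=z_1-\varepsilon^2\sim\kappa^2\varepsilon^2 .
\]
By Lagrange interpolation,
\[
\coth(\tau A_\varepsilon)=\coth(\tau z_2)\,\I_2+\frac{\coth(\tau z_1)-\coth(\tau z_2)}{z_1-z_2}\,(A_\varepsilon-z_2\I_2).
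\]
The symmetric part of $A_\varepsilon$ is diagonal, so the same holds for $Q(2\tau)^{-1}=\re\coth(\tau A_\varepsilon)$. The quotient above is asymptotic to $-1/(\tau z_1)$. Hence the second diagonal entry of $Q(2\tau)^{-1}$ tends to
\[
\coth\tau-\frac{\kappa^2}{(1+\kappa^2)\tau}=\frac1{G(\kappa)}.
\]
With $F=(0,1)^{\top}$, Lemma \ref{lem:fim} gives ${\mathcal I}_\theta(n)\to1+(n-1)G(\kappa)$, which proves a).

For b) take $k$ independent copies of this process, and add the $j$th component of $\theta$ to the second coordinate of the $j$th copy. If $p>2k$, append $p-2k$ independent real OU processes without trend. The sector constant is $\kappa$ and ${\mathcal I}_\theta(1)=\I_k$. For the equidistant design with lag $2\tau$ we get ${\mathcal I}_\theta(n)\to(1+(n-1)G(\kappa))\I_k$. The matching strict upper bound is Theorem \ref{thm:design}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:comp}}

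We keep the notation of the proof of Theorem \ref{thm:coth}, and we write
\[
g(x):=\frac{\cosh x-\cos\kappa x}{\sinh x}.
\]

a) The inequality $g^*<G$ is Theorem \ref{thm:design} for the process \eqref{complex}. By \eqref{lb} we have $\mu+\ell\leq3\ell\leq t$, so \eqref{r} gives $1-\mu^2\leq\sigma$. At $t=\tau$ this means $G\leq\sqrt{1+\kappa^2}$. Further, \eqref{lb} gives $\ell'\leq1/3$, that is $\coth^2t\geq1/t^2+2/3$. Hence
\[
g^*(\kappa)^2\geq g(\pi/\kappa)^2=\coth^2\frac\pi{2\kappa}\geq\frac{4\kappa^2}{\pi^2}+\frac23\geq\frac4{\pi^2}(1+\kappa^2).
\]

b) If $\kappa\to\infty$, then $\tau\to0$ and $\tau^2/3\sim1-\sigma(\tau)\sim\kappa^{-2}$. So $\mu(\tau)\sim2\tau/3\sim2/(\sqrt3\,\kappa)$. Next,
\[
g(x)=\tanh\frac x2+\frac{1-\cos\kappa x}{\sinh x}\leq1+c_0\kappa .
\]
If $y_0$ is the maximum point in the definition of $c_0$, then $g(y_0/\kappa)\sim c_0\kappa$. This gives the second limit.

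c) If $\kappa\to0$, then $\tau\sim\ln(1/\kappa)$ and
\[
1-\mu(\tau)=\frac\tau{\sinh^2\tau}-\frac2{\e^{2\tau}-1}\sim\frac{\sigma(\tau)}\tau\sim\frac{\kappa^2}{\ln(1/\kappa)}.
\]
Finally, $g(x)-1=(\e^{-x}-\cos\kappa x)/\sinh x$. Let $\kappa\leq1$. The concave function $x+\ln\cos\kappa x$ is nonnegative at both ends of $[0,1/\kappa]$, so $g\leq1$ on this interval. For $x\geq1/\kappa$ we have $g(x)-1\leq2/(\e^x-1)\leq2/(\e^{1/\kappa}-1)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:semi}}

By rescaling it suffices to consider $t=1$. Let $T:=\e^{-A}$.

First let $A$ be a matrix with $\re A\succ0$. Apply Theorem \ref{thm:coth} to $A/2$ and to the vector $(\I-T)v$. Since $\coth(A/2)=(\I+T)(\I-T)^{-1}$, we get
\[
\|v\|^2-\|Tv\|^2=\re\ip{(\I+T)v}{(\I-T)v}\geq\frac1G\,\|(\I-T)v\|^2,
\]
which is \eqref{semi}. If $\re A$ is singular, replace $A$ by $A+\delta\I$ and let $\delta\to0$.

Next let $A$ be bounded and fix $v$. The compression $A_N$ of $A$ to the span of $v,Av,\ldots,A^Nv$ satisfies \eqref{sector}. Moreover, $\|A_N\|\leq\|A\|$ and $A_N^jv=A^jv$ for $j\leq N$. So $\e^{-A_N}v\to\e^{-A}v$, and \eqref{semi} passes to the limit.

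In the general case consider the bounded Yosida approximations $A_\delta:=A(\I+\delta A)^{-1}$, $\delta>0$. With $u=(\I+\delta A)^{-1}v$ we have $\ip{A_\delta v}{v}=\ip{Au}{u}+\delta\|Au\|^2$, so $A_\delta$ satisfies \eqref{sector}. Since $\e^{-A_\delta}\to\e^{-A}$ strongly as $\delta\to0$ \citep[Section 1.3]{pazy}, inequality \eqref{semi} follows.

The equivalence of the two forms comes from the identity
\[
(1+G)\Big[\|v-Tv\|^2-G\big(\|v\|^2-\|Tv\|^2\big)\Big]=\|(1+G)Tv-v\|^2-G^2\|v\|^2 .
\]
For matrices with $\re A\succ0$, inequality \eqref{semi} at $t=1$ is equivalent to $\re\coth(A/2)\succeq\I/G$. So sharpness follows from Theorem \ref{thm:sharp}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:markov}}

We may assume that each $f_j$ has mean zero. Let $T_j:=\e^{-d_jA}$, and define $h_n:=f_n$ and $h_j:=f_j+T_jh_{j+1}$ for $j<n$. The standard martingale decomposition reads
\[
\sum_{j=1}^nf_j\big(X(t_j)\big)=h_1\big(X(t_1)\big)+\sum_{j=1}^{n-1}\Big[h_{j+1}\big(X(t_{j+1})\big)-(T_jh_{j+1})\big(X(t_j)\big)\Big].
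\]
By the Markov property the terms on the right are uncorrelated. Using \eqref{semi}, the variance $V$ of the sum satisfies
\[
V=\|h_1\|^2+\sum_{j=1}^{n-1}\big(\|h_{j+1}\|^2-\|T_jh_{j+1}\|^2\big)\geq\|h_1\|^2+\frac1G\sum_{j=1}^{n-1}\|(\I-T_j)h_{j+1}\|^2 .
\]
On the other hand, $f=h_1+\sum_{j=1}^{n-1}(\I-T_j)h_{j+1}$. The Cauchy-Schwarz inequality now gives $\|f\|^2\leq(1+(n-1)G)V$, which is \eqref{ess}.

For sharpness take the planar OU process with drift matrix \eqref{Aeps}, and let $L$ be its generator on $L^2(\pi)$. For complex polynomials $h$, Gaussian integration by parts gives
\[
\ip{-Lh}{h}=\int\ip{A_\varepsilon^{\top}\nabla h}{\nabla h}\,{\mathrm d}\pi .
\]
Polynomials are dense and invariant under the semigroup, so they form a core. Hence the sector constant of this Markov process is at most $\kappa$.

Let $f(y)=y_2$, and use the equidistant design with lag $2\tau$. In the model \eqref{model} with $F=\I_2$, the generalized least squares estimator of $\theta_2$ has the form $\sum_jf_j(Z(t_j))$ with linear functions $f_j$. By unbiasedness their sum is $f$. Since $Q(2\tau)$ is diagonal, the variance of this estimator is $1/\big(1+(n-1)Q(2\tau)_{22}\big)$. It tends to the right-hand side of \eqref{ess} as $\varepsilon\to0$.

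For the sample mean of $f$, summing the autocovariances shows that $n$ times the variance converges to $\big(\re\coth(\tau A_\varepsilon)\big)_{22}$ as $n\to\infty$. By Theorem \ref{thm:sharp} this limit tends to $1/G(\kappa)$ as $\varepsilon\to0$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Arat\'o(1982)]{arato} Arat\'o, M. (1982) {\em Linear Stochastic Systems with Constant Coefficients. A Statistical Approach.} Springer, Berlin.

\bibitem[Arlinski\u{\i} and Zagrebnov(2010)]{az} Arlinski\u{\i}, Yu. and Zagrebnov, V. (2010) Numerical range and quasi-sectorial contractions. {\em J. Math. Anal. Appl.} {\bf 366}, 33--43. arXiv:0810.3072.

\bibitem[Baran et al.(2017)]{bss} Baran, S., Sz\'ak-Kocsis, Cs. and Stehl\'\i k, M. (2017) D-optimal designs for complex Ornstein-Uhlenbeck processes. arXiv:1704.05719.

\bibitem[Crouzeix and Greenbaum(2026)]{cg} Crouzeix, M. and Greenbaum, A. (2026) Update to: Spectral sets: Numerical range and beyond. arXiv:2609.22460.

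\bibitem[Crouzeix and Palencia(2017)]{cp} Crouzeix, M. and Palencia, C. (2017) The numerical range is a $(1+\sqrt2)$-spectral set. {\em SIAM J. Matrix Anal. Appl.} {\bf 38}, 649--655.

\bibitem[Dechant et al.(2023)]{dgs} Dechant, A., Garnier-Brun, J. and Sasa, S. (2023) Thermodynamic bounds on correlation times. arXiv:2303.13038.

\bibitem[Duncan et al.(2016)]{dlp} Duncan, A. B., Leli\`evre, T. and Pavliotis, G. A. (2016) Variance reduction using nonreversible Langevin samplers. {\em J. Stat. Phys.} {\bf 163}, 457--491.

\bibitem[Kise\v{l}\'ak and Stehl\'\i k(2008)]{ks} Kise\v{l}\'ak, J. and Stehl\'\i k, M. (2008) Equidistant and D-optimal designs for parameters of Ornstein-Uhlenbeck process. {\em Statist. Probab. Lett.} {\bf 78}, 1388--1396.

\bibitem[Komorowski et al.(2012)]{klo} Komorowski, T., Landim, C. and Olla, S. (2012) {\em Fluctuations in Markov Processes.} Springer, Heidelberg.

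\bibitem[Lin(2016)]{lin} Lin, M. (2016) Some inequalities for sector matrices. {\em Oper. Matrices} {\bf 10}, 915--921.

\bibitem[Pazy(1983)]{pazy} Pazy, A. (1983) {\em Semigroups of Linear Operators and Applications to Partial Differential Equations.} Springer, New York.

\bibitem[Sikolya and Baran(2018)]{sb} Sikolya, K. and Baran, S. (2018) On the optimal designs for the prediction of complex Ornstein-Uhlenbeck processes. arXiv:1808.03444.

\bibitem[Zagoraiou and Baldi Antognini(2009)]{zba} Zagoraiou, M. and Baldi Antognini, A. (2009) Optimal designs for parameter estimation of the Ornstein-Uhlenbeck process. {\em Appl. Stoch. Models Bus. Ind.} {\bf 25}, 583--600.

\end{thebibliography}
\end{document}
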